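# Undecidability of Convergence in Multi-Issue Iterative Voting with Uncertainty and Unbounded Electorates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kavner, Meir, Rossi and Xia gave two conditions under which iterative plurality voting with local dominance converges on binary issues, however many agents take part. We show that such conditions cannot be completed to a computable characterization for multi-candidate issues. The input is a finite set of agent types, each a ranking with $\ell_\infty$ uncertainty parameters. It is undecidable whether the dynamics converge under every scheduler in every electorate composed of these types, even if no issue has more than four candidates. For convergence from arbitrary vote profiles, this holds with two types and one binary issue about which agents have no information. For convergence from the truthful profile, it holds with finitely many types and all parameters in $\{0,5\}$. The first problem becomes decidable if issues have at most three candidates and agents choose a step to a potential winner whenever they have one.

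## 1 Introduction

Suppose that a society plans its annual meeting through an online poll. There are four possible host cities, two seasons and two formats, and each question goes to the option with the most votes. A member's favorite city may depend on the season. Members see approximate tallies and may revise their answers, one question at a time, for as long as they like. The organizers know what kinds of members they have, but not how many of each kind will take part. Can they check in advance that the revisions will stop?

Kavner et al. [2023] model this procedure as multi-issue *iterative voting* (IV) under uncertainty. An agent regards all tallies near the real ones as possible. It takes a *local dominance improvement* (LDI) step when a new vote helps for some of these tallies and hurts for none.

For binary issues they prove convergence under either of two conditions: all rankings are $\mathcal O$-legal for a common order $\mathcal O$ of the issues, or every agent is less uncertain about the issue it is revising than about the others. Both conditions restrict the kinds of agents and leave their numbers free. Both are only sufficient, and an example with a four-candidate issue shows that neither suffices in general.

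For a fixed electorate, convergence can be settled by searching the finitely many vote profiles. The difficulty lies in a guarantee for all electorates at once. This raises two questions: (1) *Can the known conditions be improved to an exact condition that an algorithm can check?* (2) *If not, which features of the model are responsible?*

### 1.1 Our Contribution

We answer the first question negatively. Throughout, uncertainty is measured in the $\ell_\infty$ metric, and convergence means that every improvement sequence is finite in every electorate composed of the given types. Fix an integer $r\ge5$, and allow at most four candidates per issue.

- Convergence from arbitrary profiles is undecidable for two types, with one unpolled binary issue and all other uncertainty parameters in $\{0,r\}$. Each of the two rankings is $\mathcal O$-legal for its own order (Theorem 1).
- Convergence from the truthful profile is undecidable for finite sets of types with all parameters in $\{0,r\}$ (Theorem 2).

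Hence every checkable sufficient condition misses infinitely many convergent instances. Also, no computable function of the number of issues bounds the size of the smallest electorate that cycles (Corollary 1).

For the second question, we identify the features that Theorem 1 needs. One type always converges (Proposition 1). Suppose next that agents choose a step to a potential winner whenever they have one, a convention under which Theorem 1 still holds. Then convergence from arbitrary profiles is decidable for three candidates per issue. It is also decidable if agents know the scores of the issue they are revising, or if they know their own ordering of its candidates (Theorem 3). Under this convention, undecidability therefore needs a fourth candidate and both of the roles that Kavner et al. ascribe to uncertainty.

Our starting point is their Example 4, in which an agent who cannot compare two front-runners moves to a candidate who cannot win. We use such steps to lower three front-runners together toward a distant fourth candidate, and other steps to raise them. The distance then serves as a counter with a zero test.

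The main obstacle is that the scheduler, the initial profile and the numbers of agents are all arbitrary, so we cannot prescribe how many steps an operation takes. We design operations that can miscount only upward, and show that a cycle leaves no room for any miscount.

### 1.2 Related Work

Meir et al. [2010] initiated the study of convergence in iterative plurality voting, and Meir et al. [2017] showed how it depends on whether replies are direct. Local dominance dynamics are due to Meir et al. [2014]. Meir [2015] proved that they converge in a nonatomic single-issue model with diverse uncertainty, and Lev et al. [2019] treated more general beliefs and the veto rule. Recent work on IV includes average-case welfare analysis [Kavner and Xia, 2024]. The closest work to ours is that of Kavner et al. [2023], whose model we use. We know of no earlier undecidability result for the convergence of IV.

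Our reduction starts from two-counter machines [Minsky, 1967]. Blondel et al. [2002] proved that the existence of a periodic configuration in a counter machine is undecidable, and Feng et al. [2026] apply this problem to cycles in arithmetically defined games. Lemma 5 below is a simple variant of it. The idea of neutralizing one-sided errors by a conserved budget comes from lossy counter machines [Mayr, 2003]. Our decision procedure ends in the zero-cycle problem of Kosaraju and Sullivan [1988]. The new part is the realization of counters by plurality scores, together with the conditions under which the problem becomes decidable.

## 2 Preliminaries

**Basic model.** There are $p$ issues, and issue $i$ has a finite set $D_i$ of candidates. Each of $n$ agents votes for one candidate per issue and has a strict ranking of the alternatives $\prod_iD_i$. Each issue is decided by plurality with a fixed tie-breaking order. Ties on binary issues go to $0$. A ranking is *$\mathcal O$-legal* if its ordering of each $D_i$ depends only on the issues that precede $i$ in $\mathcal O$ [Lang and Xia, 2009].

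We absorb tie-breaking into the scores. On each issue, choose offsets that decrease strictly along the tie-breaking order and lie in an interval of length less than $1$. The *effective score* $\sigma_w$ of a candidate $w$ is its number of votes plus its offset. The winner is the unique maximizer of $\sigma$, and the *height* of the issue is $\max_w\sigma_w$. We write $e_w$ for a unit vector.

**Uncertainty.** An agent has a parameter $r^i\in\{0,1,2,\dots\}$ for each issue $i$. It considers $\sigma+\delta$ possible for every integer vector $\delta$ with $\|\delta\|_\infty\le r^i$, independently across issues. The winners of these vectors form its set $W(\sigma)$ of *possible winners*. An issue may also be *unpolled*, meaning that $r^i=\infty$ for all agents. All other issues are *polled*.

The agent's *induced order* on $D_i$ is a partial order $\rhd$. We write $w'\rhd w$ if the agent prefers $w'$ to $w$ under every combination of possible winners of the other issues.

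**Improvement dynamics.** A *switch* $u\to v$ on an issue changes $\sigma$ to $\sigma'=\sigma-e_u+e_v$. An *effect* of the switch is a pair $(w,w')$ of distinct candidates such that, for some permitted $\delta$, the candidate $w$ wins $\sigma+\delta$ and $w'$ wins $\sigma'+\delta$. The effect *starts* at $w$ and *ends* at $w'$. It is *improving* if $w'\rhd w$.

**Definition 1.** The vote $v$ *dominates* $u$ if the switch $u\to v$ has at least one effect and all its effects are improving. For an agent voting $u$, the switch is an *LDI step* if $v$ dominates $u$ and no vote on this issue dominates $v$.

Since rankings are strict and uncertainty sets are products, this restates Definitions 3 and 4 of Kavner et al. [2023]. In each round a scheduler selects one LDI step of one agent.

A step is *direct* if $v\in W(\sigma')$, that is, if it goes to a potential winner. In *direct-first* dynamics, an agent takes an indirect step only when it has no direct step on that issue. A dominating switch is *forced* if it is the agent's only dominating switch on that issue. Dominance is transitive, so a forced switch is a step of both dynamics.

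**Example 1.** Let the candidates $a,b,c,d$ have $20,20,20,0$ votes. Take an agent with parameter $5$ who votes for $a$. Suppose that $b\rhd a$ and $c\rhd a$, while $b$ and $c$ are incomparable. Switching to $b$ has the effect $(c,b)$ and switching to $c$ has the effect $(b,c)$, so neither vote dominates $a$. Switching to $d$ has only the effects $(a,b)$ and $(a,c)$. This step is forced and indirect.

**The decision problem.** A *type* is a ranking together with a vector of parameters. An *instance* consists of the issues and a finite, explicitly listed set of types. An *electorate* is any finite set of agents having these types.

**Definition 2.** An instance *converges* if, in every electorate, every sequence of steps from every vote profile is finite. It *converges from truth* if this holds for sequences starting at the profile in which every agent votes for its top alternative.

**Remark.** Kavner et al. also require possible vote counts to be nonnegative. This makes no difference once $n\ge|D_i|(r^i+1)+2$ for all types and polled issues. Some candidate then has at least two votes from other agents in every possible tally, so negative entries can be raised to zero without changing any winner. With their convention, all our results hold if Definition 2 refers to electorates of at least this size.

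**Strategic responses.** We often use the following *monotonicity* property, which is immediate from Definition 1. If all agents who move on an issue have the same parameter and the same induced order, then for each permitted $\delta$ the winner of $\sigma+\delta$ can only move up in that order. The same reasoning handles a single type.

**Proposition 1.** *Every instance with one type converges.*

*Proof.* Choose a permitted $\delta$ for each polled issue and an outcome for each unpolled issue. A step on a polled issue never worsens the resulting alternative, and it improves it for at least one of the finitely many choices. So there are finitely many such steps. After the last one, all induced orders are fixed. A step $u\to v$ on an unpolled issue has the effect $(u,v)$, so $v\rhd u$. Hence these steps end too. ∎

The next lemma is a finite-population counterpart of Lemma 2 of Meir [2015]. For a parameter $r$ and height $h$, call a candidate $w$ *close* if $\sigma_w\ge h-2r+3$.

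**Lemma 1.** *Consider a switch $u\to v$ from $\sigma$ to $\sigma'$ by an agent with finite parameter $r$.*

*(a) Every effect starts at $u$ or ends at $v$.*

*(b) If $u\in W(\sigma)$ and $v\in W(\sigma')$, then $(u,v)$ is an effect.*

*(c) If $u\in W(\sigma)$ and $|W(\sigma)|\ge2$, some effect starts at $u$. If $v\in W(\sigma')$ and $|W(\sigma')|\ge2$, some effect ends at $v$.*

*(d) If $w\ne w'$ are both close in $\sigma$, and $w=u$ or $w'=v$, then $(w,w')$ is an effect.*

The proof is in Appendix A.

## 3 Undecidability

Fix an integer $r\ge5$ for this section.

**Theorem 1.** *From a two-counter machine $\mathcal M$ one can compute an instance with the following properties.*

1. *Four issues have four candidates each, and the others are binary. One binary issue is unpolled, and all other parameters are $0$ or $r$.*
2. *There are two types, and each ranking is $\mathcal O$-legal for its own order.*
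3. *If $\mathcal M$ does not halt from zero counters, the instance converges.*
4. *If $\mathcal M$ halts from zero counters, there are arbitrarily large electorates with a cycle of forced steps.*

*Hence convergence is undecidable on such instances, both for LDI dynamics and for direct-first dynamics.*

We first build a counter, then a controller that operates four counters, and then prove the theorem.

### 3.1 Counting with Four Candidates

A *counter* is an issue with candidates $a,b,c,d$, whose offsets are $\frac23,\frac13,0,-\frac16$. Closeness always refers to the parameter $r$, so every candidate within $7$ of the height is close. A counter is operated in *phases*. A phase is a possibly empty sequence of LDI steps of one of two kinds.

- In $\mathrm{Flip}(x,y)$, the movers have parameter $0$, and their induced order consists of the single relation $y\rhd x$.
- In $\mathrm{Pour}(t,x)$, the movers have parameter $r$. Their induced order has $x$ at the top and $t$ at the bottom. The other two candidates, called *bystanders*, are incomparable.

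By monotonicity, the winner of each $\sigma+\delta$ changes at most twice in a phase. So a phase has at most $N=2(2r+1)^4$ steps.

**Lemma 2.** *The following hold in $\mathrm{Pour}(t,x)$.*

*(a) If both bystanders are close, no switch other than $t\to x$ is dominating. If $t$ or $x$ is also close, then $t\to x$ is a forced step.*

*(b) Once $x$ is a possible winner, it loses no vote for the rest of the phase.*

*(c) If the phase starts at height $H$ with a bystander winning, and ends with $x$ winning, then the final height exceeds $H-r-1$.*

The proof is in Appendix A. Part (a) describes the intended use of a pour. Part (c) limits what a scheduler can achieve after letting a bystander fall behind.

A *word* is a list of phases, each followed by a candidate in brackets. An *execution* of the word performs the phases in order, and each phase must end with the bracketed candidate winning. For $(x,y,z)\in\{(a,b,c),(b,c,a),(c,a,b)\}$, define

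$$
\begin{aligned}
U_x&=\mathrm{Flip}(x,y)[y]\;\;\mathrm{Pour}(d,z)[z]\;\;\mathrm{Pour}(d,x)[x],\\
V_x&=\mathrm{Flip}(x,y)[y]\;\;\mathrm{Pour}(z,d)[y].
\end{aligned}
$$

Let $U'$ and $V'$ be $U_a$ and $V_a$ with $c$ and $d$ exchanged. The counter operations are

$$
\begin{aligned}
\mathrm{Dec}&=V_aV_bV_c,\\
\mathrm{Inc}&=U_aV_aU_bV_bU_cV_c,\\
\mathrm{Zero}&=U'V'U_bV_bU_cV_c\;\mathrm{Dec}\;\mathrm{Dec}.
\end{aligned}
$$

Let $\mu=(n+\frac56)/4$ be the average effective score, so that the height is always at least $\mu$. The next lemma bounds every execution, whatever the initial scores.

**Lemma 3.** *An execution of $\mathrm{Dec}$, $\mathrm{Inc}$ or $\mathrm{Zero}$ that starts with $a$ winning changes the height by at least $-1$, $2$ or $0$, respectively. An execution of $\mathrm{Zero}$ starts at height at most $\mu+54N$.*

*Proof.* We show that each $V$-word changes the height by at least $-\frac13$ and each $U$-word by at least $1$, primed words included. Summing gives the first claim.

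Each such word begins with $\mathrm{Flip}(x,y)[y]$ at a moment when $x$ wins, say at height $h$. Every step of the flip changes the real winner from $x$ to $y$, so the flip has exactly one step. After it,
$$h-1\le\sigma_x<\sigma_y<h+1 .$$
Thus $x$ and $y$ are close. The offsets give $\sigma_y\equiv h-\frac13\pmod 1$, so $\sigma_y\ge h-\frac13$.

In a $V$-word, the pour has bystanders $x$ and $y$. It starts and ends with $y$ winning, so $y$ wins throughout by monotonicity. By Lemma 2(a) and induction, $\sigma_x$ and $\sigma_y$ do not change. The final height is therefore at least $h-\frac13$.

In a $U$-word, write the pours as $\mathrm{Pour}(t,z)[z]\;\mathrm{Pour}(t,x)[x]$, where $(z,t)=(d,c)$ for $U'$. The final height is congruent to $h$ modulo $1$, so it suffices to show that it exceeds $h$. While $x$ remains close in the first pour, so does $y$, and every step is $t\to z$. There are two cases.

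*Case 1: $x$ remains close to the end of the first pour.* This pour ends with $\sigma_z>\sigma_y\ge h-\frac13$. Modulo $1$, the score $\sigma_z$ equals $h+\frac13$, or $h+\frac16$ in the case of $U'$. Hence $\sigma_z>h$. The second pour starts with its bystanders $y,z$ close and $z$ winning. By Lemma 2(a), every step is $t\to x$ until $x$ overtakes $z$. At that moment $\sigma_x>h$, and this persists by Lemma 2(b).

*Case 2: $x$ ceases to be close.* Only $z$ has gained votes in the pour when this first happens. So $z$ is then the winner, and
$$\sigma_z>\sigma_x+2r-3\ge h+2r-4 .$$
By Lemma 2(b), the first pour ends above height $h+2r-4$. By Lemma 2(c), the second ends above $h+r-5\ge h$.

Finally, $\mathrm{Zero}$ has $27$ phases, and each of the four candidates wins at some moment of it. A step changes a difference of scores by at most $2$. So at the start every candidate is within $54N$ of the height, and hence so is $\mu$. ∎

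The three bounds are attained by forced steps. For $n=4M-2$ and an integer $j\ge0$, let $S_j$ be the position with vote counts
$$S_j=(M+j,\;M+j-1,\;M+j,\;M-1-3j).$$

**Lemma 4.** *Let $M\ge3j+12$. Suppose that two agents have parameter $0$ and vote for $a$, and that all others have parameter $r$. There are executions by forced steps of*

- *$\mathrm{Inc}$, from $S_j$ to $S_{j+2}$;*
- *$\mathrm{Dec}$, from $S_j$ to $S_{j-1}$, if $j\ge1$;*
- *$\mathrm{Zero}$, from $S_0$ to $S_0$.*

*Each of them returns the two agents to $a$.*

*Proof.* Let $h_0=M+\frac23$. For a triple $(x,y,z)$ as above, call a position *standard for $x$ at height $h$* if $h\ge h_0$ and
$$(\sigma_x,\sigma_y,\sigma_z)=(h,\;h-\tfrac43,\;h-\tfrac23).$$
The effective scores sum to $n+\frac56$, so in such a position $\sigma_d\le h-\frac{11}6$. The position $S_j$ is standard for $a$ at height $h_0+j$.

In a standard position, $x\to y$ is the only switch that puts $y$ above $x$. It gives $(h-1,h-\frac13,h-\frac23)$, where $y$ wins. So it is a forced step of $\mathrm{Flip}(x,y)$. We continue as follows.

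- For $U_x$, take one step $d\to z$ and then two steps $d\to x$. The first makes $z$ win. The result is $(h+1,h-\frac13,h+\frac13)$, which is standard for $x$ at height $h+1$.
- For $V_x$, when $h\ge h_0+\frac13$, take one step $z\to d$. The result is $(h-1,h-\frac13,h-\frac53)$, which is standard for $y$ at height $h-\frac13$.

The candidates $a,b,c$ are close throughout, so these steps are forced by Lemma 2(a). This gives the executions of $\mathrm{Inc}$ and $\mathrm{Dec}$.

For $U'V'$ we use the following steps. The table lists vote counts minus $M$.

| Phase | Steps | Position afterwards | Winner |
|---|---|---|---|
| start | | $(0,-1,0,-1)$ | $a$ |
| $\mathrm{Flip}(a,b)$ | $a\to b$ | $(-1,0,0,-1)$ | $b$ |
| $\mathrm{Pour}(c,d)$ | $c\to d$ twice | $(-1,0,-2,1)$ | $d$ |
| $\mathrm{Pour}(c,a)$ | $c\to a$ twice | $(1,0,-4,1)$ | $a$ |
| $\mathrm{Flip}(a,b)$ | $a\to b$ | $(0,1,-4,1)$ | $b$ |
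| $\mathrm{Pour}(d,c)$ | $d\to c$ four times | $(0,1,0,-3)$ | $b$ |

Both flips start with $\sigma_a-\sigma_b=\frac43$, and all candidates stay within $\frac{17}3<7$ of the height. So all these steps are forced. The last position is standard for $b$ at height $h_0+\frac23$. From there $U_bV_bU_cV_c$ leads to $S_2$, and $\mathrm{Dec}\,\mathrm{Dec}$ leads to $S_0$.

It remains to supply the movers. In $\mathrm{Dec}$, one agent with parameter $0$ travels through $a,b,c$ and back to $a$. In $\mathrm{Inc}$ and in the first six words of $\mathrm{Zero}$, both do. Every candidate keeps at least three votes, so an agent with parameter $r$ is available for each step of a pour. ∎

### 3.2 The Controller

A *transfer machine* has four nonnegative integer counters and finitely many labels. Each label carries at most one instruction $(i,i',\ell_0,\ell_1)$, where $i\ne i'$. If counter $i$ is zero, the instruction goes to label $\ell_0$. Otherwise it moves one unit from counter $i$ to counter $i'$ and goes to label $\ell_1$. A *periodic run* is a nonempty run that returns to its initial label and counter values.

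**Lemma 5.** *From a two-counter machine $\mathcal M$ one can compute a transfer machine that has a periodic run if and only if $\mathcal M$ halts from zero counters.*

The proof is in Appendix A. We expand this transfer machine into a *controller* with a finite set $Q$ of states. Let $K=28N$. Each label has an entry state, and an instruction $(i,i',\ell_0,\ell_1)$ gives two paths out of it.

- The *zero path* spells $\mathrm{Zero}$ on counter $i$ and leads to the entry state of $\ell_0$.
- The *transfer path* spells $\mathrm{Dec}^{2K}$ on counter $i$, then $\mathrm{Inc}^{K}$ on counter $i'$, and leads to the entry state of $\ell_1$.

Each phase on a path is an *action state*, whose successor is the next state. Each bracket is a *check state*, which has a successor only if the bracketed candidate wins its counter.

Both paths begin with $\mathrm{Flip}(a,b)[b]\;\mathrm{Pour}(c,d)$. They share these three states, the first being the entry state, and they share the next check state. Its successor lies on the zero path if $d$ wins and on the transfer path if $b$ wins. The entry state of a label without an instruction has no phase and no successor. Thus, given the winners of the counters, each state has at most one successor.

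**Issues and types.** The issues are four counters, an unpolled binary issue $\nu$, and binary issues $X_q$ and $Y_q$ for each $q\in Q$. We write $X,Y\in\{0,1\}^Q$ for the outcomes of these last two groups. Type A has parameter $0$ on all polled issues. Type B has parameter $r$ on the counters and $0$ on the other polled issues.

We want the following induced orders.

1. If $X=e_q$ for an action state $q$, then one type has the order of $q$'s phase on $q$'s counter. This is type A for a flip and type B for a pour.
2. If $X=e_q$ and $q$ currently has a successor $q'$, then on each issue of $Y$, type A prefers the value that this issue has in $e_{q'}$.
3. If $Y=e_q$, then on each issue of $X$, type B prefers the value that this issue has in $e_q$.
4. Every other induced order on a polled issue is empty, and so permits no step.

Each of these orders is the intersection of two linear orders. For the empty order, take any order and its reverse. For a strict preference on a binary issue, take it twice. For $\mathrm{Flip}(x,y)$, with other candidates $z,t$, take $y\succ x\succ z\succ t$ and $t\succ z\succ y\succ x$. For $\mathrm{Pour}(t,x)$, with bystanders $y,z$, take $x\succ y\succ z\succ t$ and $x\succ z\succ y\succ t$.

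**Rankings.** The two types list the issues in the orders
$$\text{A: }\ \nu,\ X,\ \text{counters},\ Y;\qquad\qquad\text{B: }\ \nu,\ Y,\ X,\ \text{counters}.$$
A type compares two alternatives at the first issue of its list on which they differ. On $\nu$ it prefers $0$. On a later issue it uses the first of the two linear orders if $\nu=0$, and the second if $\nu=1$.

For each type, rules 1–4 refer only to issues earlier in its list. So this defines a strict ranking, which is $\mathcal O$-legal for that list. The type has parameter $0$ on every issue to which its rules refer, and it considers both outcomes of $\nu$ possible. Its induced orders are therefore exactly those in rules 1–4, in every vote profile of every electorate.

### 3.3 Arbitrary Initial Profiles

*Proof of Theorem 1.* Properties 1 and 2 hold by construction.

**A cycle implies that $\mathcal M$ halts.** An electorate has finitely many profiles, so an infinite sequence of steps contains a cycle. Fix one. It has no step on $\nu$, since all such steps go from $1$ to $0$. Each step on an issue of $X$ or $Y$ changes that issue's outcome, since the parameter there is $0$.

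Suppose that $X$ were constant on the cycle. When the cycle is repeated, all its steps on counters would belong to one phase. A phase has at most $N$ steps, so there would be none. Then every step would bring $Y$ closer in Hamming distance to a fixed target, which is impossible. So $X$ changes. By rule 3 and the same distance argument, $Y$ changes too.

Ignoring steps on counters, divide the cycle into maximal blocks of $X$-steps and of $Y$-steps. During a $Y$-block, $X$ equals some $e_q$. The successor $q'$ of $q$ is fixed during the block: the successor of an action state does not depend on the counters, and in any other state no counter can change.

The block starts and ends with $Y$ a unit vector, because the neighboring $X$-blocks require this. Each of its steps brings $Y$ closer to $e_{q'}$, and unit vectors are at distance $0$ or $2$ from each other. So the block has two steps and ends with $Y=e_{q'}$. In the same way, the next $X$-block has two steps and ends with $X=e_{q'}$. Between these two steps $X$ is not a unit vector, so no counter changes.

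Hence $X$ follows a closed walk of the controller. This walk is a concatenation of complete zero paths and transfer paths, and the counters change only by executions of the corresponding words. The operations on any one counter follow each other cyclically, and each ends with $a$ winning. So each also starts with $a$ winning, and Lemma 3 applies.

Along each path, the lower bounds of Lemma 3 sum to zero. The sum of the four heights returns to its initial value around the cycle. Therefore every one of these bounds holds with equality. A zero path changes no height, while a transfer path lowers the height of counter $i$ by $2K$ and raises that of counter $i'$ by $2K$.

Between paths, define the *value* of a counter at height $h$ to be
$$\left\lfloor\frac{h-\mu}{2K}\right\rfloor\ge0 .$$
A zero path is taken only when counter $i$ has value $0$, by Lemma 3 and $54N<2K$. A transfer path moves one unit of value from $i$ to $i'$. Since values stay nonnegative, it is taken only when counter $i$ is positive. The labels and values thus form a periodic run of the transfer machine, and $\mathcal M$ halts by Lemma 5. This proves property 3.

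**Halting implies a cycle.** Take a periodic run whose counters sum to $m$. Choose any $M\ge6Km+12$, and take $n=4M-2$ agents, exactly two of them of type A. Represent a counter value $v$ by the position $S_{2Kv}$, with both agents of type A voting for $a$. Everyone votes $0$ on $\nu$.

On each issue of $Y$ designate an agent of type A, and on each issue of $X$ an agent of type B. Let exactly $n/2$ of the other agents vote $1$ there. The designated agent's vote then decides the issue. Start with $X=Y=e_q$, where $q$ is the entry state of the run's first label.

In each state, perform the steps that Lemma 4 prescribes for its phase, if it has one. Then let the designated agents move $Y$, and afterwards $X$, to the successor state. All these steps are forced, and they follow the periodic run forever. This proves property 4.

The halting problem for two-counter machines started from zero counters is undecidable [Minsky, 1967], which gives the last claim. ∎

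**Corollary 1.** *Consider the instances with properties 1 and 2 of Theorem 1, under either dynamics. Every recursively enumerable set of convergent instances omits infinitely many convergent instances. Moreover, no computable function of $p$ bounds the size of the smallest electorate with a cycle in the non-convergent instances.*

*Proof.* The non-convergent instances can be enumerated by searching all electorates for cycles. If all but finitely many convergent instances could be enumerated too, convergence would be decidable. A computable bound on the electorate would make the search finite, with the same consequence. ∎

### 3.4 Truthful Initial Profiles

The issue $\nu$ is unpolled only to keep both of its outcomes possible in every profile. From a truthful start, we can instead use further issues to verify that $\nu$ is tied.

**Theorem 2.** *Convergence from truth is undecidable, both for LDI dynamics and for direct-first dynamics, on instances with at most four candidates per issue and all parameters in $\{0,r\}$.*

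*Proof.* Take the instance of Theorem 1. Call its polled issues *old*, and let $\mathcal B$ be the set of ballots on them. Give $\nu$ the parameter $r$. Add binary issues $E_0$, $E_1$ and $G_\beta$ for $\beta\in\mathcal B$, all with parameter $0$. Write $E$ and $G$ for their outcome vectors.

There is a type $(T,\beta,k)$ for each $T\in\{\mathrm A,\mathrm B\}$, $\beta\in\mathcal B$ and $k\in\{0,1\}$. It has the parameters of $T$ on the old issues. It first compares alternatives lexicographically on the issues of $G$, $E$ and $\nu$, with the fixed favorite values
$$G=e_\beta,\qquad E=e_k,\qquad \nu=k .$$
Alternatives that agree on these issues are compared as follows.

- If $G=0$ and $E=0$, the type ranks the old issues as $T$ does, given the value of $\nu$.
- Otherwise it uses a ranking $L_G$ of $\mathcal B$ that depends only on $G$ and is the same for all types. For every $\beta'\in\mathcal B$, we choose $L_{e_{\beta'}}$ to have $\beta'$ at the top.

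The truthful vote of this type is $(e_\beta,e_k,k,\beta)$. Starting from truth, nobody ever moves on $G$, $E$ or $\nu$, because everyone already votes for a fixed favorite there.

Suppose that $G=0$ and $E=0$. Then each index $k$ belongs to at most half of the agents, so $\nu$ is tied and both of its outcomes are possible. The steps on the old issues are exactly those of Theorem 1. An infinite sequence therefore implies that $\mathcal M$ halts.

In every other case, all agents rank the old issues by the same $L_G$. No step worsens the real outcome, and every step taken with parameter $0$ improves it. So eventually only agents with $T=\mathrm B$ move. These agents have the same ranking and parameters on the old issues, and the proof of Proposition 1 shows that the sequence ends.

Conversely, suppose that $\mathcal M$ halts. Take the initial profile built in the proof of Theorem 1, where $n$ is even. Give an agent of type $T$ with ballot $\beta$ the type $(T,\beta,k)$, using each $k$ for half of the agents. The truthful profile reproduces the chosen profile on the old issues, and it has $E=0$. No candidate of a counter has more than $n/2$ votes, so no ballot has a majority and $G=0$. The infinite sequence of forced steps is therefore available from truth. ∎

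## 4 Decidable Cases

Our counter decreases through forced votes for a candidate who cannot win. Each condition in the next theorem rules out such votes.

**Theorem 3.** *Convergence of direct-first dynamics is decidable on the instances in which, for every type and every polled issue $i$, at least one of the following holds:*

1. *$|D_i|\le3$;*
2. *$r^i=0$;*
3. *the type's ordering of $D_i$ is determined by the outcomes of those other issues on which its parameter is $0$.*

On a binary issue every LDI step is direct. So for binary issues the theorem also covers unrestricted LDI dynamics.

*Proof.* **All steps on polled issues are direct.** Let $u\to v$ be an indirect LDI step leading to $\sigma'$. We claim that $W(\sigma')$ has a greatest element $w$ in the induced order. Under condition 2 this set is a singleton, and under condition 3 the order is linear. Under condition 1, no effect ends at $v$, so Lemma 1(a) gives an improving effect $(u,w)$, and $W(\sigma')\subseteq\{u,w\}$.

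Consider the switch $v\to w$ from $\sigma'$. Its effects start in $W(\sigma')$, which excludes $v$. So they end at $w$ and are improving. Since $v$ is undominated, this switch has no effects. Thus $v$ and $w$ produce the same winner for every $\delta$, and $u\to w$ is a direct LDI step. Direct-first dynamics therefore never take $u\to v$.

**The relevant score differences are bounded.** Let $R$ be the largest finite parameter, and let $g=2R+2$. The *deficit* of a candidate is the height minus its effective score. A candidate with deficit above $g$ is not a possible winner before or after any single switch. In particular, no direct step goes to it.

Fix a cycle. Call a candidate of a polled issue $i$ *dormant* if its deficit exceeds $g$ throughout the cycle. A dormant candidate receives no votes, and hence loses none. We claim that every other candidate always has deficit at most $|D_i|g$.

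Suppose that $w$ has a larger deficit at some moment. Then the candidates split into an upper set and a lower set containing $w$, separated by a gap of more than $g$. As long as no lower candidate receives a vote, no lower score rises and the total of the upper scores does not fall. The height therefore stays at least the smallest upper score at that moment. So all lower candidates keep a deficit above $g$, and by induction none ever receives a vote. Hence $w$ is dormant.

**Reduction to a finite graph.** For each choice of dormant candidates, we build a directed graph. Its vertices are the tuples of deficits of the non-dormant candidates on polled issues that obey the bounds above and occur in some profile whose dormant candidates have deficits above $g$.

This finite set is computable. A tuple must agree with the offsets and have a zero entry on each polled issue. In addition, each polled issue without a dormant candidate prescribes $n$ modulo $|D_i|$, and these congruences must have a common solution. These conditions suffice: take a large solution $n$ and give each dormant candidate fewer than $|D_i|$ votes. This also makes the dormant deficits as large as we wish.

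A vertex determines whether an agent of type $\tau$ may take a step $u\to v$ between non-dormant candidates of issue $i$. For each such step that leads to a vertex, include an edge labeled $e_{\tau,i,v}-e_{\tau,i,u}$. Steps on unpolled issues are loops. A cycle of the dynamics gives a nonempty closed walk whose labels sum to zero.

Conversely, take such a walk, of length $m$. Realize its first vertex by a profile with dormant deficits above $g+m$. Add $m$ agents for every pair of a type and a ballot, which changes no deficit. There are now enough agents to perform the walk, and the dormant deficits stay above $g$. At its end, the number of agents of each type voting for each candidate is restored. So the walk can be repeated forever.

It remains to decide whether a finite graph with integer vector labels has a nonempty closed walk of sum zero. By Euler's theorem, it has one exactly when some nonempty connected set of edges carries a strictly positive rational circulation whose weighted labels sum to zero. This is a linear feasibility problem for each set of edges; see Kosaraju and Sullivan [1988] for an efficient algorithm. ∎

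## 5 Discussion and Open Questions

Kavner et al. [2023] asked for conditions under which multi-issue IV converges. For finite sets of types on binary issues, there is an exact test. Once issues may have four candidates, Theorems 1 and 2 rule out such a test in general, and Corollary 1 shows that testing electorates up to a computable size cannot replace one. These are worst-case statements. Our cycles use a particular scheduler, so they do not conflict with the rarity of cycles under uncertainty in the binary experiments of Kavner et al.

Several questions remain. First, our types differ in their uncertainty parameters, and Theorem 1 uses an unpolled issue. We do not know whether convergence is decidable when all agents have one common finite parameter, or for three candidates without the direct-first convention.

Second, our two rankings are legal for different orders. Is convergence on multi-candidate issues decidable when the order is common, or under alternating uncertainty?

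Third, one may ask only that *some* scheduler reach an equilibrium from every profile. Our construction does not address this weaker property, because it does not prevent a scheduler from abandoning the simulation.

## References

V. D. Blondel, J. Cassaigne, and C. Nichitiu. On the presence of periodic configurations in Turing machines and in counter machines. *Theoretical Computer Science*, 289(1):573–590, 2002.

S. Feng, L. Fang, J. Luo, and Q. Guan. Decidability and undecidability results for LIA-definable impartial combinatorial games. arXiv:2606.25276, 2026.

J. Kavner, R. Meir, F. Rossi, and L. Xia. Convergence of multi-issue iterative voting under uncertainty. arXiv:2301.08873, 2023. Conference version in *IJCAI*, 2023. Numbering follows the arXiv version.

J. Kavner and L. Xia. Average-case analysis of iterative voting. arXiv:2402.08144, 2024.

S. R. Kosaraju and G. F. Sullivan. Detecting cycles in dynamic graphs in polynomial time. In *STOC*, 1988.

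J. Lang and L. Xia. Sequential composition of voting rules in multi-issue domains. *Mathematical Social Sciences*, 57:304–324, 2009.

O. Lev, R. Meir, S. Obraztsova, and M. Polukarov. Heuristic voting as ordinal dominance strategies. In *AAAI*, 2019.

R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science*, 297(1–3):337–354, 2003.

R. Meir. Plurality voting under uncertainty. In *AAAI*, 2015. arXiv:1411.4949.

R. Meir, O. Lev, and J. S. Rosenschein. A local-dominance theory of voting equilibria. In *EC*, 2014.

R. Meir, M. Polukarov, J. S. Rosenschein, and N. R. Jennings. Convergence to equilibria in plurality voting. In *AAAI*, 2010.

R. Meir, M. Polukarov, J. S. Rosenschein, and N. R. Jennings. Iterative voting and acyclic games. *Artificial Intelligence*, 252, 2017.

M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

## Appendix A: Deferred Proofs

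### Proof of Lemma 1

(a) If $w\ne u$ and $w'\ne v$, then the switch neither lowers $w$ nor raises $w'$. So $w'$ cannot overtake $w$.

For (b) and (c) we use a path of perturbations *toward* a candidate $w\ne u$. Start with $\delta_u=r$ and all other entries $-r$. Raise $\delta_w$ to $r$ one unit at a time, and then lower $\delta_u$ to $-r$ one unit at a time. If $u\in W(\sigma)$, then $u$ wins $\sigma+\delta$ at the start. Let $\delta^*$ be the last point of the path at which it does.

(b) Use the path toward $v$. If the next move after $\delta^*$ raises $\delta_v$, then $v$ wins $\sigma+\delta^*+e_v$, and hence wins $\sigma'+\delta^*$. If $\delta^*$ is the endpoint, then $v$ wins $\sigma'+\delta^*$ because $v\in W(\sigma')$. Otherwise the next move lowers $\delta_u$, so $u$ does not win $\sigma'+\delta^*$. In this case $\delta^*_v=r$ and $v\in W(\sigma')$, so $v$ beats every third candidate in $\sigma'+\delta^*$. Again $v$ wins.

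(c) Use the path toward another member of $W(\sigma)$. That candidate wins at the endpoint, so $\delta^*$ is not the endpoint. Hence $u$ leads $\sigma+\delta^*$ by less than $1$, and it loses after the switch. For the second claim, apply the first to the reverse switch $v\to u$ from $\sigma'$.

(d) Let $h$ be the height of $\sigma$. Lower every candidate other than $w,w'$ by $r$, so that each is at most $h-r+1$ both before and after the switch. Place $w'$ in the interval $(h-r+1,\,h-r+2]$, and place $w$ above it by less than $1$. Both new scores lie in $(h-r,\,h-r+3]$. Since $w$ and $w'$ are close, this needs integer perturbations of size at most $r$. Before the switch $w$ wins. The switch lowers $w$ or raises $w'$, and afterwards $w'$ wins. ∎

### Proof of Lemma 2

Let $y,z$ be the bystanders.

(a) By Lemma 1(d), a switch from or to a bystander has the effect $(y,z)$ or $(z,y)$, and neither is improving. By Lemma 1(a), every effect of $x\to t$ starts at the top of the order or ends at the bottom, so none is improving. Likewise, every effect of $t\to x$ is improving. If $t$ or $x$ is close, Lemma 1(d) supplies the effect $(t,y)$ or $(y,x)$.

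(b) By monotonicity, $x$ remains a possible winner. A step leaving $x$ would have an effect starting at $x$. This is immediate if $W(\sigma)=\{x\}$, and follows from Lemma 1(c) otherwise. No such effect is improving.

(c) Let $z$ be the initial winner. By monotonicity, $z$ wins until $x$ does. Consider a step $z\to v$, from $\sigma$ to $\sigma'$, taken while $z$ wins. Each of its effects is improving and starts at $z$ or ends at $v$. The only improving effect that starts at $z$ is $(z,x)$.

We claim that $v=x$. Suppose instead that $v\in\{y,t\}$. Then $v\notin W(\sigma')$, since otherwise Lemma 1(b) would give the non-improving effect $(z,v)$. So $(z,x)$ is an effect, and $x\in W(\sigma')$.

Now consider the switch $v\to x$ from $\sigma'$ to $\sigma''=\sigma-e_z+e_x$. We have $x\in W(\sigma'')$. We also have $z\in W(\sigma'')$, because $z$ is within $2$ of the height of $\sigma''$. By Lemma 1(c), this switch has an effect. None of its effects starts at $v$, so all end at $x$ and are improving. Thus $x$ dominates $v$, contrary to Definition 1.

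So every such step goes to $x$. Its effects end at $x$, and hence $x\in W(\sigma')$.

If no such step occurs, then $\sigma_x>\sigma_z\ge H$ when $x$ first wins. Otherwise, just after the first such step we have $\sigma_z\ge H-1$ and $\sigma_x\ge\sigma_z-2r$, so
$$\sigma_x+\sigma_z\ge2(H-r-1).$$
From then on $x$ loses no votes, by (b), and until $x$ wins, $z$ loses votes only to $x$. So the inequality still holds when $x$ first wins, and at that moment $\sigma_x>H-r-1$. In both cases, (b) preserves the bound to the end of the phase. ∎

### Proof of Lemma 5

An instruction of $\mathcal M$ either increments a counter, or tests a counter for zero and decrements it if it is positive. Counters 1 and 2 of the transfer machine represent those of $\mathcal M$. Counter 3 is a clock, and counter 4 is a supply.

Before each instruction of $\mathcal M$, move one unit from the supply to the clock. Simulate an increment by a transfer from the supply, and a test-and-decrement by a transfer to the supply with the corresponding zero branch. An attempt to draw from an empty supply leads to a label without an instruction. At the halting label of $\mathcal M$, run three loops that empty counters 1, 2 and 3 into the supply, in this order. Then return to the initial label of the simulation.

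If $\mathcal M$ halts after $T$ instructions, the run from the initial label with values $(0,0,0,2T)$ is periodic.

Conversely, a periodic run cannot stay within the simulation, where the clock keeps increasing. Nor can it stay within one emptying loop, where a counter keeps decreasing. These four parts are arranged in a ring, so the run passes through all of them in turn. It therefore enters the simulation at its initial label with counters 1 and 2 equal to zero, and later reaches the halting label. Hence $\mathcal M$ halts from zero counters. ∎
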